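# The Price of Eliminating Outlier Influence in Generalized Median Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized median has breakdown point at least 0.5 in every metric space. Yet a single outlier can move it by twice the mean distance of the data from their median, however many objects are given. Nienkötter, Vega-Pons and Jiang called for consensus algorithms that reduce or eliminate this influence. We determine when such algorithms exist. For algorithms that approximate the minimal sum of distances within a factor $\alpha\le2$, the least influence achievable in arbitrary spaces is asymptotically exactly $4-2\alpha$. This worst case is attained by the graph edit distance on graphs of polynomial size. Every individual space has a critical factor between 1 and 2. Below it, the influence of one outlier never vanishes. Above it, $k$ outliers among $n$ objects leave the result unchanged with probability $1-O(k/n)$, with a breakdown point arbitrarily close to 0.5. Finally, we classify all monotone vector norms and all unitarily invariant matrix norms. Their critical factor is always 1 or 2. It is 1 for the nuclear norm and 2 for the spectral norm.

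## 1 Introduction

An estimator may tolerate outliers without being unaffected by them. The first property is measured by the breakdown point and is well understood for the generalized median (GM). This paper is about the second.

Let $(\mathcal D,\delta)$ be a metric space and $O=(o_1,\dots,o_n)$ a list of objects. We write

$$\Omega_O(o)=\sum_{i=1}^n\delta(o,o_i),\qquad r(O)=\frac1n\inf_{o\in\mathcal D}\Omega_O(o).$$

A GM $\bar o$ is a minimizer of $\Omega_O$, so $r(O)$ is the mean distance of the data from $\bar o$. The GM serves as a prototype for rankings, rotations, clusterings, graphs and matrices [1], [2].

Its breakdown point was determined for Euclidean spaces in [3] and for Riemannian manifolds in [4]. Nienkötter, Vega-Pons and Jiang [1] treated arbitrary metric spaces and bounded the displacement caused by $k$ outliers. Barak et al. [5] give the bound $2r(O)/(1-2k/n)$. These bounds do not tend to zero with $k/n$, and for the GM they cannot.

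**Example.** Take $h+1$ copies of the ranking $[1,2,3,4,5]$ and $h$ copies of its reverse, with the Kendall-tau distance. Then $r(O)<5$. Replacing one object turns the GM into its reverse, a displacement of 10 for every $h$.

The paper [1] closes with the problem of finding algorithms that reduce, or ideally eliminate, the influence of outliers. Such an algorithm has to give up some accuracy in the sum of distances. We determine how much:

- In arbitrary spaces, the least influence of one outlier at accuracy $\alpha\in[1,2]$ is $4-2\alpha+O(1/n)$.
- Unlabeled graphs with the unit-cost edit distance attain this worst case.
- Every space has a threshold, its *price*. Below it the influence stays bounded away from zero. Above it the influence of $k$ outliers is $O(k/n)$. Rankings, kernel metrics and rotations have price 1.
- Every monotone vector norm and every unitarily invariant matrix norm is either as bad as the worst metric space or has price 1, achieved by deterministic algorithms.

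Several lines of work are related. Alternatives to the GM based on quantiles [6] and regularization [7] have been analyzed in general spaces. The sensitivity of estimators on random data is studied in [8], and the stabilizing effect of resampling in [9]. The connection between stability and learning from samples goes back to [10], [11], and we use their replace-one argument. Samples of constant size are known to determine a near-optimal median in doubling spaces [12], and in $\ell_p$, $1\le p\le2$, and its subsets [13]. Dimension-free results also exist for Hadamard spaces [14].

To our knowledge, the exact trade-off, its realization by graphs and the classification of norms are new. In particular, we know of no earlier dimension-free result for the nuclear norm, which is neither uniformly convex nor embeddable in $\ell_1$.

Section 2 defines accuracy and influence. Sections 3–7 state the results with proof sketches and examples. The full proofs are in Section 8. Section 9 discusses applicability and Section 10 concludes.

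## 2 Accuracy and influence

A *rule* $\mathcal A$ maps a list $O$ of $n$ objects and a random seed to an object $\mathcal A(O)$, with finitely many possible values for each $O$. Its running time is unrestricted. It has *accuracy* $\alpha$ if

$$\mathbb E\,\Omega_O(\mathcal A(O))\le\alpha\,n\,r(O)\quad\text{for all }O.$$

Its *influence* $\iota_k$ is the least number such that

$$\mathbb E\,\delta(\mathcal A(O),\mathcal A(Q))\le\iota_k\,r(O)$$

whenever $Q$ arises from $O$ by replacing at most $k$ entries with arbitrary objects. Both runs use the same seed. The outliers may depend on $O$ and on the rule, but not on the seed. As in [1], we assume that GMs exist. The lower bounds do not need this assumption.

Randomization is necessary in general. In a space of two objects $a,b$, change $(a,\dots,a)$ into $(b,\dots,b)$ one entry at a time. A deterministic rule of finite accuracy jumps by $\delta(a,b)\ge2r(O)$ at some step, so $\iota_1\ge2$.

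## 3 Exact trade-off in arbitrary spaces

**Theorem 1.** *Let $1\le\alpha\le2$.*

*(a) In every metric space there is a rule of accuracy $\alpha$ with $\iota_k\le4-2\alpha+Ck/n$ for all $k\le n/4$, where $C$ is an absolute constant.*

*(b) In $\mathbb R^n$ with the maximum norm, every rule of accuracy $\alpha$ for $n$ objects has $\iota_1\ge4-2\alpha$.*

The lower bound rests on one configuration. An *$n$-cube of width $\kappa$* consists of objects $x_{i,b}$ ($1\le i\le n$, $b\in\{0,1\}$) and centers $c_\sigma$ ($\sigma\in\{0,1\}^n$) such that, for some $\lambda>0$ and all $i,\sigma$,

$$\delta(c_\sigma,x_{i,\sigma_i})\le\lambda,\qquad\delta(x_{i,0},x_{i,1})\ge\kappa\lambda.$$

**Lemma 1.** *If $\mathcal D$ contains an $n$-cube of width $\kappa$, every rule of accuracy $\alpha$ for $n$ objects has $\iota_1\ge\kappa-2\alpha$.*

*Proof sketch.* Every choice of one object from each pair has a good consensus. An accurate rule must therefore follow each exchange within a pair. For the upper bound we mix the GM with a rule of accuracy 2 from Section 5.

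**Example.** A rule that is always within 50% of the optimum can be displaced by $r(O)$ through one outlier, even among a million objects.

## 4 Graphs reach the bound in Theorem 1

Consider finite simple unlabeled graphs with the edit distance in which inserting or deleting an edge or an isolated vertex costs 1.

**Theorem 2.** *For all $n\ge2$ and $0<\theta\le1$, the graphs with $O((n/\theta)^{12})$ vertices contain an $n$-cube of width $4-\theta$. Hence every rule of accuracy $\alpha$ on the space of all graphs has $\iota_1\ge4-2\alpha$.*

*Proof sketch.* A center encodes a polynomial $P_\sigma$ with $P_\sigma(i)=\sigma_i$. The graph $x_{i,b}$ encodes the claim that this polynomial has value $b$ at $i$. A common frame forces every cheap vertex matching to encode a polynomial as well. If the claim is true, the quotient $(P_\sigma(t)-b)/(t-i)$ provides a good matching. Two opposite claims are far apart because $1/(t-i)$ is far from every polynomial of low degree.

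## 5 Elimination of outlier influence

A *sampling rule* $\mathcal B$ sees only $m$ objects drawn uniformly and independently from $O$, where $m$ is fixed. It has accuracy $\alpha$ if the expected sum of distances of its result is at most $\alpha$ times the optimum, for lists $O$ of every length. The *price* $\pi(\mathcal D)$ is the infimum of these accuracies over all $m$ and $\mathcal B$. Returning one random object has accuracy 2 by the triangle inequality, so $1\le\pi(\mathcal D)\le2$.

**Theorem 3.** *Let $\mathcal D$ be an arbitrary metric space.*

*(a) For every $n$, every rule of accuracy $\alpha$ has $\iota_1\ge\pi(\mathcal D)-\alpha$.*

*(b) Let $\mathcal B$ be a sampling rule with $m$ samples and accuracy $\alpha$, and let $0<\gamma<1/8$. For every $n$ there is a rule $\mathcal A$ of accuracy $\alpha$ such that, if $Q$ arises from $O$ by $k\le(\frac12-4\gamma)n$ replacements,*

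$$\Pr[\mathcal A(O)\ne\mathcal A(Q)]\le\Big(m+\frac4\gamma\Big)\frac kn,\tag{1}$$

$$\delta(\mathcal A(O),\mathcal A(Q))\le\frac6{\gamma^2}\,r(O)\quad\text{for every seed.}\tag{2}$$

*It uses one call of $\mathcal B$ and $O(n^2)$ distance computations.*

*Proof sketch.* A rule of small influence cannot overfit, which gives (a). For (b), sampling alone is not enough, since the whole sample may consist of outliers. We test the result against the majority of the data and replace it by a central input object if it fails. The replacement never increases the sum of distances. The quantiles in the test are random, so a few outliers rarely change its outcome.

By (1) and (2), every $\alpha>\pi(\mathcal D)$ allows $\iota_k=O(k/n)$ with breakdown point at least $\frac12-4\gamma$. The choice $\gamma=n^{-1/4}$ gives breakdown point at least $0.5-o(1)$ together with $\iota_1\to0$.

**Example.** The margin $\gamma$ cannot be avoided. On lists made of two objects $a,b$, an accurate rule satisfying (2) returns $a$ when at most $(\frac12-4\gamma)n$ entries are $b$, and vice versa. At most $8\gamma n+2$ replacements lead from one case to the other. One of them changes the result with probability at least $1/(8\gamma n+2)$. The dependence on $\gamma$ and $n$ in (1) is thus optimal.

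## 6 Rankings, kernel metrics and rotations

A metric has *negative type* if $\delta(x,y)=\|\phi(x)-\phi(y)\|^2$ for some map $\phi$ into a Hilbert space. It is *doubling* if every ball can be covered by a bounded number of balls of half the radius.

**Corollary 1.** *Spaces of negative type and doubling spaces have price 1. For negative type, any $\beta$-approximate GM algorithm yields a rule of accuracy $\beta+2\sqrt{(1+\beta)/m}$ that satisfies (1) and (2).*

*Proof sketch.* We apply Theorem 3 to the sampling results of [12], [13], in versions that hold in expectation.

**Example.** The Kendall-tau distance and the Mirkin distance of clusterings are Hamming distances on pairs, and so have negative type. The same holds for every kernel metric [15]. The angular distance of 3D rotations is doubling. For rankings, the approximation scheme of [16] makes the rule polynomial-time for every fixed $\alpha>1$, with an influence that does not depend on the number of ranked items.

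## 7 Results for vector and matrix norms

We consider two kinds of normed spaces, both of unbounded dimension.

- *Vectors:* finitely supported real sequences with a monotone norm, i.e. $|x_j|\le|y_j|$ for all $j$ implies $\|x\|\le\|y\|$.
- *Matrices:* finitely supported real matrices with a unitarily invariant norm, i.e. a permutation-invariant monotone norm of the singular values.

The underlying sequence norm is *$q$-concave with constant $M$* if, for all finite families of sequences and with coordinatewise powers,

$$\sum_l\|x_l\|^q\le M^q\,\Big\|\Big(\sum_l|x_l|^q\Big)^{1/q}\Big\|^q.\tag{3}$$

**Theorem 4.** *For every such space exactly one of the following holds.*

*(a) The sequence norm is $q$-concave for some $q<\infty$. Then for all $\alpha>1$ and $\varepsilon<\frac12$ there is a constant $C=C(q,M,\alpha,\varepsilon)$ and, for every $n$, a deterministic rule of accuracy $\alpha$ such that $k\le\varepsilon n$ replacements give*

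$$\|\mathcal A(O)-\mathcal A(Q)\|\le C\,\frac kn\,r(O).$$

*(b) The sequence norm is not $q$-concave for any $q<\infty$. Then for every $n$, every rule of accuracy $\alpha$ has $\iota_1\ge4-2\alpha$.*

*Proof sketch.* In case (b) the space contains cubes of width almost 4. In case (a), move one sample point to the origin and multiply the unknown GM by the smallest contraction that nearly fixes further samples $x_1,\dots,x_s$. The product is still a good consensus. A spectral argument shows that it is close to $(\sum_jx_jx_j^T)^{1/2}Z$ for a matrix $Z$ of bounded operator norm. This set of candidates is determined by the sample, and on it a quadratic regularization controls the norm.

**Example.** All $\ell_p$ and Schatten-$p$ norms with $1\le p<\infty$ belong to case (a). This includes the nuclear norm. The maximum norm, the spectral norm and every Ky Fan norm belong to case (b).

**Example.** Some structural assumption on the norm is needed. For each $n\ge2$ form the graph with edges $\{c_\sigma,x_{i,\sigma_i}\}$. Its path metric $d$ has diameter 4. Index coordinates by the vertices of all these graphs and put

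$$\|y\|=\max\Big\{\tfrac12\|y\|_1,\ \sup_u\Big|\sum_vd(u,v)y_v\Big|\Big\},$$

where $v$ runs over the graph containing $u$. This norm lies between $\frac12\|y\|_1$ and $4\|y\|_1$, but its unit coordinate vectors form cubes of width 4. Its price is 2, while that of $\ell_1$ is 1.

## 8 Proofs of the theorems

For a list $O$ we write $P(y)=\Omega_O(y)/|O|$. For a sample, $\hat P(y)$ is the mean distance from $y$ to the sampled objects. Both functions are 1-Lipschitz.

### 8.1 Proof of Lemma 1 and Theorem 1

Let $O_\sigma=(x_{1,\sigma_1},\dots,x_{n,\sigma_n})$ and $y_\sigma=\mathcal A(O_\sigma)$. The center $c_\sigma$ shows that $r(O_\sigma)\le\lambda$. If $\sigma^i$ is $\sigma$ with bit $i$ flipped, then

$$\kappa\lambda\le\delta(x_{i,\sigma_i},y_\sigma)+\delta(y_\sigma,y_{\sigma^i})+\delta(y_{\sigma^i},x_{i,1-\sigma_i}).$$

Average over $\sigma$, $i$ and the seed. The outer terms are each at most $\alpha\lambda$, and the middle term is at most $\iota_1\lambda$. This proves Lemma 1.

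In the maximum norm, $x_{i,b}=2(-1)^be_i$ and $c_\sigma=\sum_i(-1)^{\sigma_i}e_i$ form a cube of width 4. This proves (b).

For (a) we first recall the bound of [5]. Let $\bar o,\bar q$ be GMs of $O,Q$, let $D=\delta(\bar o,\bar q)$, and let $X$ consist of the $n-k$ unreplaced entries. Optimality of $\bar q$ gives $\Omega_X(\bar q)\le\Omega_X(\bar o)+kD$. Hence

$$(n-k)D\le\Omega_X(\bar o)+\Omega_X(\bar q)\le2nr(O)+kD,$$

and $D\le(2+8k/n)\,r(O)$ for $k\le n/4$.

Theorem 3(b), which is proved independently in Section 8.3, gives for $m=1$ and $\gamma=1/16$ a rule of accuracy 2 with $\iota_k=O(k/n)$. Use that rule with probability $\alpha-1$ and the GM with probability $2-\alpha$. The accuracy is $2(\alpha-1)+(2-\alpha)=\alpha$, and $\iota_k\le2(2-\alpha)+O(k/n)$. ∎

### 8.2 Proof of Theorem 2

The construction combines known devices: quotients of Hamming cubes [17], parity gadgets [18], and the certification of a polynomial value by a quotient [19]. Algebraic codes were used to create distance gaps in [20].

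For two graphs of equal order, the edit distance is the least number of mismatched vertex pairs under a bijection. Indeed, deleted and inserted vertices can be paired at no additional cost. Automorphisms of colored graphs are understood to preserve colors.

**Lemma 2.** *Let $F$ be a vertex-colored graph with $\nu$ vertices. There are uncolored graphs $G_W$, one for each $W\subseteq V(F)$ and of a common order $O(\nu^3)$, with*

$$\delta(G_W,G_{W'})=\min_{f\in\operatorname{Aut}F}|f(W)\,\triangle\,W'|.$$

*Proof.* Number the colors within $1,\dots,\nu$ and call the vertices of $F$ principal. Replace every edge by $\nu+2$ paths of length two. Attach leaves to each principal vertex of color $j$ until its degree is $(\nu+2)(\nu+j)$. Finally, give each principal vertex $v$ a spare vertex, joined to $v$ exactly if $v\in W$.

Every automorphism $f$ extends to a bijection with $|f(W)\triangle W'|\le\nu$ mismatches. Conversely, let $f$ be an optimal bijection. It has at most $\nu$ mismatches and so changes each degree by at most $\nu$. Hence it maps principal vertices to principal vertices of the same color. For each edge of $F$, at least one of its $\nu+2$ paths is preserved. Thus $f$ induces an automorphism of $F$.

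Principal vertices are pairwise non-adjacent in both graphs, so each mismatched pair contains at most one of them. The number of mismatches is therefore at least $\sum_{v\in V(F)}|\deg v-\deg f(v)|=|f(W)\triangle W'|$. ∎

**Two linear systems.** Choose a prime $q=O(n/\theta)$ with $q\ge n+4n/\theta$, and let $T=\mathbb F_q\setminus\{1,\dots,n\}$. For each $t\in T$, let $\Gamma_t$ be a copy of the incidence graph of the points and the non-vertical lines of $\mathbb F_q^2$, with path metric $d$. This graph is connected, and distinct points with the same abscissa have distance at least 4. Let $\Gamma$ be the disjoint union of the $\Gamma_t$.

The first system is over $\mathbb F_q$. It has variables $a_0,\dots,a_{n-1}$ and states that $z_t=\sum_ja_jt^j$ for $t\in T$.

The second system is over $\mathbb F_2$. It has a variable for every edge of $\Gamma$ and states that the edges at each vertex sum to zero. We call its solutions *even* edge sets.

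In both systems we introduce variables for partial sums, so that every equation is homogeneous and has at most three variables. At a point the edges are summed in order of slope, and at a line in order of abscissa.

**The frame.** The graph of a system has one vertex for each variable, each literal (variable, value), each equation, and each satisfying assignment of a single equation. A literal is joined to its variable. An assignment is joined to its equation and to its literals.

A solution is a choice of one literal per variable such that every equation has an assignment whose literals are all chosen. Therefore, every automorphism that preserves the four kinds of vertices maps solutions to solutions.

Let $F$ consist of the graphs of both systems and the vertices of $\Gamma$. Join each vertex of $\Gamma$ to the variables of its incident edges. Join each point $(x,y)$ of $\Gamma_t$ to the literal $(z_t,y)$. Color the vertices by system and kind, and separate edge variables from partial sums. Give each variable $z_t$ its own color, all lines one further color, and the point $(x,y)$ of $\Gamma_t$ the color $(t,x)$. Then $F$ has $O(q^4)$ vertices.

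For an edge set $w$, viewed as a vector over $\mathbb F_2$, let $W(w)$ be the set of literals $(e,w_e)$. Then $|W(w)\triangle W(w')|=2|w+w'|$. We need two facts.

1. *Every $f\in\operatorname{Aut}F$ induces an automorphism $g$ of $\Gamma$ that preserves the point set of each $\Gamma_t$. There are an even set $c$ and a polynomial $z$ of degree less than $n$ such that $f(W(w))=W(gw+c)$ for all $w$, and $g(x,0)=(x,z(t))$ in $\Gamma_t$.*

   The first claim follows from the coloring. Take for $c$ and $z$ the images of the zero solutions of the two systems. The point $(x,0)$ is adjacent to $(z_t,0)$. Its image therefore has color $(t,x)$ and is adjacent to $(z_t,z(t))$.

2. *For every polynomial $z$ of degree less than $n$ and every even set $c$, some $f\in\operatorname{Aut}F$ satisfies $f(W(w))=W(g_zw+c)$, where $g_z$ translates each $\Gamma_t$ vertically by $z(t)$.*

   Add the solution belonging to $z$ to all values in the first system, and apply $g_z$ to $\Gamma$. Since $g_z$ preserves slopes and abscissas, it extends to the second system. Then add the solution belonging to $c$ to all values in the second system.

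**The cube.** Let $u=(u_t)_{t\in T}$ select one vertex in each $\Gamma_t$. Choose an edge set $w(u)$ whose odd-degree vertices in $\Gamma_t$ form the symmetric difference of $\{u_t\}$ and the set of all points. It exists because this set has even size and $\Gamma_t$ is connected. Let $G(u)=G_{W(w(u))}$, a graph with $O(q^{12})$ vertices.

For $g,c$ as in Fact 1, the odd-degree vertices of $gw(u)+c+w(u')$ in $\Gamma_t$ are $\{gu_t\}\triangle\{u'_t\}$. This edge set thus contains a path from $gu_t$ to $u'_t$ for every $t$. For a suitable even $c$ it consists exactly of shortest paths. Lemma 2 and the two facts give

$$2\min_g\sum_td(gu_t,u'_t)\le\delta(G(u),G(u'))\le2\min_z\sum_td(g_zu_t,u'_t).\tag{4}$$

Let $P_\sigma$ be the polynomial of degree less than $n$ with $P_\sigma(i)=\sigma_i$ for $1\le i\le n$. Define $c_\sigma$ as the graph $G(u)$ in which $u_t$ is the line $y=P_\sigma(t)x$. Define $x_{i,b}$ as the graph $G(u)$ in which $u_t$ is the point

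$$\Big(\frac1{t-i},\ \frac b{t-i}\Big).$$

The polynomial $z(t)=(P_\sigma(t)-\sigma_i)/(t-i)$ translates every point of $x_{i,\sigma_i}$ onto the corresponding line of $c_\sigma$. By (4), $\delta(x_{i,\sigma_i},c_\sigma)\le2|T|$.

On the other hand, any $g$ maps the points of $x_{i,0}$ to $(1/(t-i),z(t))$ with $\deg z<n$. The nonzero polynomial $(t-i)z(t)-1$ has at most $n$ roots. For every other $t$, the image has distance at least 4 from the point of $x_{i,1}$. Thus $\delta(x_{i,0},x_{i,1})\ge8(|T|-n)$.

The width is at least $4-4n/(q-n)\ge4-\theta$. Lemma 1 with $\theta\to0$ gives the second statement of the theorem. ∎

### 8.3 Proof of Theorem 3

**Part (a).** Let $x=(x_1,\dots,x_n)$ be drawn independently from any list $O$. Let $x^{(i)}$ be $x$ with its $i$-th entry drawn afresh. Since $x_i$ is independent of $x^{(i)}$, we have $\mathbb EP(\mathcal A(x))=\mathbb E\,\delta(\mathcal A(x^{(i)}),x_i)$. The triangle inequality gives the replace-one bound of [10]:

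$$\mathbb EP(\mathcal A(x))\le\mathbb E\hat P(\mathcal A(x))+\max_i\mathbb E\,\delta\big(\mathcal A(x),\mathcal A(x^{(i)})\big).\tag{5}$$

The right side is at most $(\alpha+\iota_1)\mathbb E\,r(x)\le(\alpha+\iota_1)r(O)$. So $\mathcal A$ is a sampling rule of accuracy $\alpha+\iota_1$, and $\alpha+\iota_1\ge\pi(\mathcal D)$.

**Part (b): the rule.** We use a repeated quantile as in [21] and a shared random threshold as in [22]. For a list $O$ and $t\in(0,1]$ define:

- $R^O_t(y)$, the least radius of a closed ball around $y$ that contains at least $tn$ entries;
- $L^O_t$, the least number such that at least $tn$ entries $o_j$ have $R^O_t(o_j)\le L^O_t$.

Both are nondecreasing in $t$. Draw $u$ uniformly from $[0,\gamma]$ and set

$$t=\tfrac12+\gamma+u,\qquad t'=\tfrac12+3\gamma-u.$$

Call $y$ *$K$-central* if $R^O_t(y)\le K\,L^O_{t'}$. Since $\frac12<t\le t'$, more than half of the entries are 1-central.

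The rule applies $\mathcal B$ to $m$ random positions and obtains $y$. If $y$ is $(1/\gamma)$-central, it returns $y$. Otherwise it returns the first 1-central entry $c$ in a uniformly random order of the positions. All random choices are independent.

**Accuracy.** Suppose that $y$ is rejected, and put $L=L^O_{t'}$ and $D=\delta(y,c)$. From $L/\gamma<R^O_t(y)\le D+L$ we get $D>(1/\gamma-1)L$. Let $h\ge(\frac12+\gamma)n$ be the number of entries within distance $L$ of $c$. Then

$$\Omega_O(y)-\Omega_O(c)\ge h(D-2L)-(n-h)D=(2h-n)D-2hL\ge0,$$

because $2h/(2h-n)\le1+1/(2\gamma)\le1/\gamma-1$. The accuracy $\alpha$ of $\mathcal B$ is therefore retained.

**Proof of (2).** Let $\rho=r(O)/\gamma$. At most $\gamma n$ entries of $O$ are farther than $\rho$ from $\bar o$. In both $O$ and $Q$, at least $(\frac12+3\gamma)n\ge t'n$ entries thus lie within $\rho$ of $\bar o$. Hence $L_{t'}\le2\rho$ for both lists.

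In either run, the result has at least $tn$ entries within distance $2\rho/\gamma$. As $t+t'>1$, one of these entries is within $\rho$ of $\bar o$. Both results are thus within $\rho+2\rho/\gamma\le3r(O)/\gamma^2$ of $\bar o$.

**Proof of (1).** Let $\varepsilon=k/n$ and $u\ge\varepsilon$. For every object $y$,

$$R^Q_{t-\varepsilon}(y)\le R^O_t(y),\qquad L^O_{t'}\le L^Q_{t'+\varepsilon}.$$

The first inequality holds because a ball loses at most $k$ entries. For the second, at least $t'n$ unreplaced entries satisfy $R^Q_{t'+\varepsilon}(o_j)\le L^Q_{t'+\varepsilon}$, and $R^O_{t'}(o_j)\le R^Q_{t'+\varepsilon}(o_j)$.

So if $y$ is $K$-central for $O$ at $u$, it is $K$-central for $Q$ at $u-\varepsilon$. The same holds with $O$ and $Q$ exchanged. For each list, the values of $u$ at which $y$ is $K$-central form an initial segment of $[0,\gamma]$. For fixed $y$ and $K$, the two tests thus disagree with probability at most $\varepsilon/\gamma$.

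The two results can differ only in the following cases.

- The sample meets a replaced position. This has probability at most $m\varepsilon$.
- The samples agree, but the tests of $y$ disagree. This has probability at most $\varepsilon/\gamma$.
- The entries $c$ differ. Given $u$, the first position that is 1-central in at least one list is uniform among more than $n/2$ positions. It must be a replaced position, or an unreplaced one on which the tests disagree. The expected number of those is at most $k+n\varepsilon/\gamma$, so this case has probability at most $2\varepsilon+2\varepsilon/\gamma$.

The sum is at most $(m+4/\gamma)\varepsilon$. ∎

### 8.4 Proof of Corollary 1

Let $r=P(\bar o)$, and let $y$ be computed from $m$ samples. The case $r=0$ is trivial. Put

$$\Delta(o)=\big(P(o)-P(\bar o)\big)-\big(\hat P(o)-\hat P(\bar o)\big).$$

**Negative type.** Let $\mu$ and $\hat\mu$ be the means of $\phi$ over $O$ and over the sample. As observed in [13], $\Delta(y)=2\langle\phi(y)-\phi(\bar o),\hat\mu-\mu\rangle$. We have $\mathbb E\|\hat\mu-\mu\|^2\le r/m$. A $\beta$-approximate GM $y$ of the sample satisfies $\delta(y,\bar o)\le\hat P(y)+\hat P(\bar o)\le(1+\beta)\hat P(\bar o)$. By Cauchy–Schwarz,

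$$\mathbb EP(y)\le\beta r+2r\sqrt{(1+\beta)/m}.$$

Theorem 3(b) now applies.

**Doubling spaces.** Let $y$ be a GM of the sample. Call the sample good if at least $3m/4$ of its entries are within $8r$ of $\bar o$. In that case $0\ge\hat P(y)-\hat P(\bar o)\ge\frac12\delta(y,\bar o)-16r$, so $\delta(y,\bar o)\le32r$.

This ball has an $\eta r$-net $N$ whose size is bounded in terms of $\eta$ and the doubling constant. For $o\in N$, a variance bound gives $\mathbb E|\Delta(o)|\le32r/\sqrt m$. Since $P(y)-r\le\Delta(y)$, good samples contribute at most $2\eta r+32|N|r/\sqrt m$ to $\mathbb EP(y)-r$.

For bad samples we use $P(y)-r\le\delta(y,\bar o)\le2\hat P(\bar o)$. Conditioning on one sample entry bounds their contribution by $2r\Pr[\operatorname{Bin}(m-1,\frac18)>m/4-1]$. Let $m\to\infty$ and then $\eta\to0$. ∎

### 8.5 Proof of Theorem 4

We use the following alternative [23, Theorems 1.f.7 and 1.f.12]. A Banach lattice is either $q$-concave for some $q<\infty$, or it contains, for all $n$ and $\theta>0$, vectors $e_1,\dots,e_n$ with

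$$\max_i|a_i|\le\Big\|\sum_ia_ie_i\Big\|\le(1+\theta)\max_i|a_i|\quad\text{for all }a\in\mathbb R^n.$$

Apply this to the completion of the sequence space. In the second case the $e_i$ can be taken finitely supported, by density. The construction of Section 8.1 then gives cubes of width $4/(1+\theta)$, and Lemma 1 proves (b).

For (a), assume (3). We may take $q\ge2$, since $q$-concavity persists when $q$ grows [23, Proposition 1.d.5].

We treat both kinds of spaces together by identifying vectors with diagonal matrices. In the vector case, *all* matrices below are diagonal. A *contraction* is a matrix of operator norm at most 1, and a *corner* is a leading $d\times d$ block. We use the standard facts

$$\|x^T\|=\|x\|,\qquad\|AxB\|\le\|x\|\ \text{ for contractions }A,B,\qquad xx^T\preceq yy^T\ \Rightarrow\ \|x\|\le\|y\|.$$

The first lemma is a domination inequality of the kind studied by Pisier [24]. We give a direct proof.

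**Lemma 3.** *For every $y$ there is a positive semidefinite $\rho_y$ of trace at most 1, supported in the smallest corner containing $y$, such that the seminorm $[A]_y=\operatorname{tr}(\rho_yA^TA)^{1/2}$ satisfies*

$$\|Ay\|\le M\|y\|\,[A]_y^{2/q}\quad\text{for all contractions }A.$$

*Proof.* Let $y\ne0$. By a singular value decomposition we may assume $y=\operatorname{diag}(v)$ with $v\in\mathbb R_+^d$. For $a\in\mathbb R^d_+$ put

$$\psi(a)=\sup\Big\{\sum_l\|a_l^{1/q}\|^q:\ a=\sum_la_l,\ a_l\in\mathbb R_+^d\Big\}.$$

By (3), $\|a^{1/q}\|^q\le\psi(a)\le M^q\|a^{1/q}\|^q$. The function $\psi$ is nonnegative, positively homogeneous and superadditive, hence concave. A supergradient of $f\mapsto\psi(v^qf)$ at $(1,\dots,1)$ therefore yields numbers $c_j\ge0$ with

$$\psi(v^qf)\le\sum_jc_jf_j\quad(f\in\mathbb R_+^d),\qquad\sum_jc_j=\psi(v^q)\le M^q\|y\|^q.$$

Let $h$ be the $d\times d$ corner of $A^TA$, and let $N=y^{q/2}h^{q/2}y^{q/2}$ have eigenvalue vector $\lambda(N)$. We claim that

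$$\|Ay\|^q=\|(yhy)^{1/2}\|^q\le\|N^{1/q}\|^q\le\psi(\lambda(N))\le\psi(\operatorname{diag}N).$$

In the vector case, the first and last inequalities are equalities.

In the matrix case, Araki's inequality [25] states that the eigenvalues of $(yhy)^t$ are log-majorized by those of $y^th^ty^t$ for $t\ge1$. Take $t=q/2$. Log-majorization is preserved by positive powers and implies the corresponding inequality for every unitarily invariant norm [26]. This gives the first inequality. The last one holds because $\operatorname{diag}N$ is a convex combination of permutations of $\lambda(N)$, and $\psi$ is symmetric and concave.

Finally, $N_{jj}=v_j^q(h^{q/2})_{jj}\le v_j^qh_{jj}$, since $0\preceq h\preceq I$. Hence $\|Ay\|^q\le\sum_jc_jh_{jj}$. Take $\rho_y=\operatorname{diag}(c)/\sum_jc_j$. ∎

The second lemma is a matrix substitute for coordinatewise clipping.

**Lemma 4.** *Let $H\succeq0$ and $z$ be $d\times d$ matrices. Let $p$ be the orthogonal projection onto the eigenvectors of $H-zz^T$ with positive eigenvalue, and let $p'=I-p$. Then $p'Hp'\preceq p'zz^Tp'$, and there is a contraction $Z$ with*

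$$\|z-H^{1/2}Z\|\le\|p'z\|.$$

*Proof.* The first claim follows from the definition of $p$. So do the relations $p'Hp=p'zz^Tp$ and $pHp\succeq pzz^Tp$, and the invertibility of $pHp$ on the range of $p$. Let $G$ be its inverse there, extended by zero. Put $Z=H^{1/2}Gz$ and

$$E=Z^TZ=z^TGHGz=z^TGz.$$

Since $G^{1/2}zz^TG^{1/2}\preceq G^{1/2}HG^{1/2}=p$, we have $0\preceq E\preceq I$. So $Z$ and $I-E$ are contractions. Moreover,

$$pHGz=pz,\qquad p'HGz=p'zz^TGz=p'zE.$$

Hence $z-H^{1/2}Z=z-HGz=p'z(I-E)$, which has norm at most $\|p'z\|$. ∎

We now construct a sampling rule with $1+s+m$ samples. Let $r=r(O)$. Draw one object $x_0$ and translate it to the origin. In the new coordinates the GM is $y=\bar o-x_0$, with $P(y)=r$ and $\mathbb E\|y\|=r$. Draw $x_1,\dots,x_s$, also written in the new coordinates, and set

$$H=s^4\sum_{j=1}^sx_jx_j^T,\qquad V=H^{1/2},\qquad\mathcal W=\{VZ:\ Z\text{ a contraction}\}.$$

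With the pseudoinverse $V^+$ we have $V=\sum_js^2x_j\,(s^2x_j^TV^+)$, and each bracket is a contraction. As $\mathbb E\|x_j\|\le2r$, this gives

$$\mathbb E\|V\|\le2s^3r.\tag{6}$$

**Step 1: $\mathcal W$ contains a good consensus.** We show that, conditionally on $x_0$,

$$\mathbb E\inf_{w\in\mathcal W}P(w)\le r+4M\|y\|s^{-1/q}.\tag{7}$$

This is clear for $y=0$. Otherwise work in a corner that contains $O$ and $y$. For $0\le t\le s$, let $A_t$ minimize

$$J_t(A)=[A]_y^2+\frac1{\|y\|}\sum_{j\le t}\|x_j-Ax_j\|$$

over the contractions, chosen as a function of $x_0,\dots,x_t$. These matrices occur only in the analysis.

The function $J_t$ is the quadratic form $[A]_y^2$ plus a convex function. Hence $J_t(A)\ge J_t(A_t)+[A-A_t]_y^2$ for every contraction $A$. Apply this with $A=A_{t+1}$ and sum over $t$. Since $J_s(A_s)\le J_s(I)\le1$, we obtain

$$\sum_{t=0}^{s-1}\Big([A_{t+1}-A_t]_y^2+\frac{\|x_{t+1}-A_{t+1}x_{t+1}\|}{\|y\|}\Big)\le1.\tag{8}$$

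As $A_{t+1}$ is a contraction,

$$\|x_{t+1}-A_ty\|\le\|x_{t+1}-A_{t+1}x_{t+1}\|+\|x_{t+1}-y\|+\|(A_{t+1}-A_t)y\|.$$

By Lemma 3, applied to $(A_{t+1}-A_t)/2$, the last term is at most $2M\|y\|[A_{t+1}-A_t]_y^{2/q}$. Average over $t$, and use (8) and Jensen's inequality. Since $x_{t+1}$ is independent of $A_t$,

$$\frac1s\sum_{t=0}^{s-1}\mathbb EP(A_ty)\le r+\frac{\|y\|}s+2M\|y\|s^{-1/q}\le r+3M\|y\|s^{-1/q}.\tag{9}$$

It remains to show that each $z=A_ty$ is close to $\mathcal W$. Take $p,p'$ from Lemma 4. For $j\le s$ we have $s^4p'x_jx_j^Tp'\preceq p'zz^Tp'$, so $\|p'x_j\|\le\|y\|/s^2$. Consequently,

$$\|x_j-pA_tx_j\|\le\|x_j-A_tx_j\|+\|y\|/s^2.$$

Also $[pA_t]_y^2=[A_t]_y^2-[p'A_t]_y^2$. The inequality $J_t(pA_t)\ge J_t(A_t)$ now forces $[p'A_t]_y^2\le1/s$. By Lemmas 4 and 3, the distance from $z$ to $\mathcal W$ is at most

$$\|p'A_ty\|\le M\|y\|s^{-1/q}.$$

Together with (9), this proves (7).

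**Step 2: finding a good consensus in $\mathcal W$.** Condition on $x_0,\dots,x_s$. If $V=0$, return the origin. Otherwise draw $m$ further objects, which define $\hat P$. With $\lambda=m^{-1/(q+1)}$, return $VZ$ for a contraction $Z$ that minimizes

$$\hat P(VZ)+\lambda\|V\|\,[Z^T]_V^2.$$

Compressing $Z$ to the smallest corner containing all samples increases neither term. So a minimizer exists and can be chosen from the samples alone.

Let $Z,Z'$ be the minimizers for two samples that differ in one of the $m$ objects. Adding their two strong convexity inequalities gives

$$2\lambda\|V\|\,[(Z-Z')^T]_V^2\le\frac2m\|V(Z-Z')\|\le\frac4m\|V\|.$$

Lemma 3, applied to $(Z-Z')^T/2$ and $V=V^T$, yields

$$\|V(Z-Z')\|\le2M\|V\|(\lambda m)^{-1/q}=2M\lambda\|V\|.$$

For every $w\in\mathcal W$, minimality gives $\hat P(VZ)\le\hat P(w)+\lambda\|V\|$. By (5), therefore,

$$\mathbb EP(VZ)\le\inf_{w\in\mathcal W}P(w)+3M\lambda\|V\|.$$

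With (6) and (7), and after translating back, the sampling rule has accuracy

$$1+4Ms^{-1/q}+6Ms^3m^{-1/(q+1)}.$$

Choose first $s$ and then $m$, depending only on $q,M,\alpha$, so that this is at most $\alpha$.

**Step 3: the deterministic rule.** Apply Theorem 3(b) with any $\gamma\in(0,\frac18)$ such that $\varepsilon\le\frac12-4\gamma$, and return the expectation of the result over the seed. By convexity of the norm, the accuracy is still $\alpha$. The displacement is at most the expected displacement of the randomized rule, which (1) and (2) bound by $C(k/n)r(O)$. ∎

## 9 Applicability of the results

All spaces in the following table satisfy the same breakdown guarantee from [1]. They differ sharply in whether the influence of outliers can be removed.

| Space | Price | Best $\iota_1$ at fixed accuracy $1<\alpha<2$ |
|---|---|---|
| Rankings (Kendall-tau), clusterings (Mirkin) | 1 | $O(1/n)$ |
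| Kernel metrics, 3D rotations | 1 | $O(1/n)$ |
| $\ell_p$ and Schatten-$p$ norms, $1\le p<\infty$ | 1 | $O(1/n)$, deterministic |
| Maximum, spectral and Ky Fan norms | 2 | $4-2\alpha+O(1/n)$ |
| Graph edit distance | 2 | $4-2\alpha+O(1/n)$ |

This adds a criterion for choosing among metrics. When large covariance matrices are averaged, the nuclear and Frobenius norms allow an accurate consensus with vanishing influence, while the spectral norm does not. Graphs with a known vertex correspondence form a Hamming space and have price 1. The obstruction in Theorem 2 thus comes from the unknown correspondence, and it persists even if edit distances are computed exactly.

Theorem 3(b) needs only pairwise distances and one call of an existing solver. In spaces of negative type it can be placed around any approximation algorithm.

The results concern the worst case. The lower bounds need a dimension, or a graph order, that grows with $n$, since finite spaces and finite-dimensional normed spaces are doubling. The constants in the upper bounds have not been optimized, and we make no claim about the running time of the rule in Theorem 4.

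## 10 Conclusion

We have answered the question of [1] on eliminating outlier influence in terms of the accuracy that it costs. A factor of 2 always suffices. In arbitrary spaces, and already for graphs, each gain in accuracy below 2 costs exactly twice as much in influence. For rankings, kernel metrics, rotations and all $q$-concave vector and matrix norms, the cost is arbitrarily small.

The price is still to be determined for other distances used in consensus learning, such as the partition distance of clusterings and the earth mover's distance in the plane. It would also be useful to know the optimal dependence on $\alpha-1$ in Theorem 4 and the smallest possible graph order in Theorem 2.
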